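# Peer Effects when Peers are Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether peer effects can be identified when individuals are absent from the data because of their own outcomes. Each individual is observed with a probability which is an unknown function of her outcome and her characteristic. Nothing is known about those who are missing, including their number. There is no instrument for selection, and the model has group fixed effects. With exchangeable errors, smooth densities and bounded group sizes, we show that three distinct sizes identify the endogenous and contextual effects, as they do with complete data, provided that the errors are not normal. The distribution of the true group size is identified too. Identification can fail with normal errors, but it is restored if the probability of being observed is known to be bounded away from zero. We also derive moment conditions which involve neither the fixed effects, the error distribution nor the distribution of group sizes.

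**Key words:** Peer effects, nonignorable missing data, sample selection, exchangeability

## 1. Introduction

We study a difficulty which arises whenever the outcome of interest also determines who appears in the data. Weak students miss the test, heavy drinkers skip the health survey, and high earners decline the interview. The researcher then understates the size of each peer group, and the members who remain have unrepresentative errors. We call this the *self-selection* problem.

Rose and Yu (2021) solve the first half of the problem. They show that peer effects are identified from a sample of individuals with group identifiers, even if group sizes are unknown and the missing leave no trace. Their argument needs a common sampling probability, unrelated to the errors. The number of observed members is then binomial, so the size distribution can be recovered from counts. They note that the argument breaks down once the probability depends on an individual characteristic, and they rule out selection on the outcome throughout.

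We let the probability of being observed be an arbitrary smooth, positive function of both the outcome and the characteristic. The usual corrections are unavailable here. No variable is excluded from the selection rule, and no propensity score can be estimated because there is no list of non-respondents.

Our main result is that peer effects are identified all the same, and so is the share of individuals who are missing. The reason is a mismatch between the two mechanisms. Selection acts on one person at a time, by a rule common to all groups. Peer effects make the joint distribution of a group symmetric about a slope which changes with the size of the group. We show that the first can imitate the second only if outcome differences are exactly normal, and we construct normal examples in which it does. Normality, which identifies the classical selection model of Heckman (1979), is therefore the one obstacle in ours.

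### 1.1. Related literature

Identification from variation in group size is due to Lee (2007); see also Bramoullé et al. (2009). Davezies et al. (2009) allow members to be missing when sizes are known, and Rose and Yu (2021) allow sizes to be unknown. Both treat sampling as ignorable. We remove that requirement in both settings. In exchange we need exchangeable errors in place of mean independence, and continuously distributed data, so our result does not nest theirs. Boucher and Houndetoungan (2025) and Lewbel et al. (2025) deal with missing or misclassified links among individuals who are themselves observed.

Our use of symmetry to remove fixed effects comes from Honoré (1992), where the truncation rule is known. Kyriazidou (1997) combines exchangeability with an estimated selection equation, which requires an excluded variable and data on the unselected. Without an exclusion restriction, Honoré and Hu (2020) obtain bounds in the cross-sectional selection model.

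Among results on nonignorable missing data, the closest is Li et al. (2023), which extends the approach of D'Haultfœuille (2010). Each component of an outcome vector may be missing because of its own value, and the other components act as instruments. They require that the covariates and the pattern of missingness be observed, together with a completeness condition and response probabilities bounded away from zero. In our setting neither the covariates nor the number of the missing is observed. We also allow outcomes to be independent within a group, in which case completeness fails.

Zhang et al. (2016) use non-normality to identify causal models when selection depends on the outcome alone. The invariance of mixed derivatives of a log density to reweighting of the margins goes back to Holland and Wang (1987). Our proof leads to functional equations in the tradition of Kagan et al. (1973).

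## 2. Model

Groups are i.i.d. A typical group has $N\geq2$ members, labelled in random order, and $\mathcal N$ denotes the support of $N$. Outcomes satisfy

$$y_i=\alpha+\frac{\beta}{N-1}\sum_{j\neq i}y_j+\frac{\delta}{N-1}\sum_{j\neq i}x_j+\gamma x_i+\epsilon_i,\qquad|\beta|<1,\tag{2.1}$$

where $x_i$ is a scalar characteristic. The fixed effect $\alpha$ may depend on $N$ and on $\mathbf x=(x_1,\dots,x_N)$.

**Assumption 1 (Exchangeable errors).** *Conditional on $(N,\alpha,\mathbf x)$, the vector $(\epsilon_1,\dots,\epsilon_N)$ is exchangeable. Conditional on $N=2$, it is also independent of $(\alpha,\mathbf x)$.*

The errors may be dependent, may have no moments, and may have a different distribution for each size. The extra condition on groups of two is used only when sizes are unknown.

Summing (2.1) over the group gives

$$(1-\beta)\sum_jy_j=N\alpha+(\gamma+\delta)\sum_jx_j+\sum_j\epsilon_j.\tag{2.2}$$

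Substituting back, we obtain

$$y_i-\pi(N)x_i=\alpha^*+\frac{N-1}{N-1+\beta}\,\epsilon_i,\qquad \pi(m)\triangleq\gamma-\frac{\gamma\beta+\delta}{m-1+\beta},\tag{2.3}$$

where $\alpha^*$ depends only on $N$, $\alpha$, $\sum_jx_j$ and $\sum_j\epsilon_j$. Here $\pi$ is the within-group slope used by Rose and Yu (2021). By (2.3), the residuals $y_i-\pi(N)x_i$ are exchangeable conditional on $(N,\mathbf x)$.

## 3. Self-selected Groups

Let $s_i\in\{0,1\}$ indicate that individual $i$ appears in the data.

**Assumption 2 (Self-selection).** *Conditional on $(N,\alpha,\mathbf x,\mathbf y)$, the $s_i$ are independent and $s_i=1$ with probability $\rho(y_i,x_i)\in(0,1]$. The function $\rho$ is unknown. The data comprise $(y_i,x_i)$ and a group identifier for each individual with $s_i=1$.*

Groups with no observed member do not appear at all. Constant $\rho$ is the binomial scheme of Rose and Yu (2021), and $\rho=\rho(x)$ means that individuals are missing at random.

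**Assumption 3 (Smoothness).** *The characteristic takes values in an open interval $\mathcal X$, and $\rho$ is smooth on $\mathbb R\times\mathcal X$. Given $N=m\in\mathcal N$, the vector $\mathbf x$ has a smooth positive density on $\mathcal X^m$, and $\mathbf y$ has a conditional density $f_m(\mathbf y|\mathbf x)$ which is smooth and positive on $\mathbb R^m\times\mathcal X^m$ and integrates to one for every $\mathbf x$.*

Smooth means infinitely differentiable. Analyticity is not needed, and $\mathcal X$ may be arbitrarily short. Two examples show what selection can and cannot distort.

**Example 1 - Spurious peer effects.** Let $\beta=\delta=0$ and $\rho(y,x)=e^{-y^2/2}$. In groups of size $m$, let the errors be i.i.d. normal with mean zero and variance $v/(m-1)$, independently of $(\alpha,\mathbf x)$, where $0<v<1$. Among those observed, the conditional mean of $y_i$ is

$$(\alpha+\gamma x_i)\frac{m-1}{m-1+v}.$$

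At every size, the within-group slope equals the one implied by an endogenous effect $\beta=v$. Hence an estimator based on these slopes finds a peer effect where there is none, even if the true sizes are known.

**Example 2 - A feature which survives selection.** Let $M\geq3$ be the largest size. A group with $M$ observed members is complete, so its density $J$ is proportional to the population density times $\prod_i\rho(y_i,x_i)$. Any derivative of $\log J$ taken across two different individuals is therefore free of $\rho$. Exchangeability of the residuals then gives, at $x_1=x_2$,

$$\Big(\frac{\partial}{\partial x_1}-\frac{\partial}{\partial x_2}\Big)\frac{\partial\log J}{\partial y_3}=-\pi(M)\Big(\frac{\partial}{\partial y_1}-\frac{\partial}{\partial y_2}\Big)\frac{\partial\log J}{\partial y_3}.\tag{3.1}$$

Example 2 leaves two difficulties. First, both sides of (3.1) can vanish. This happens for every distribution of i.i.d. errors when $\beta=0$ and $\alpha$ is constant. Second, three slopes are needed, and groups with fewer than $M$ observed members are an unknown mixture of complete groups and remnants of larger ones.

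## 4. Identification

A *structure* consists of $(\beta,\gamma,\delta)$, a function $\rho$ and a distribution of $(N,\alpha,\mathbf x,\boldsymbol\epsilon)$ satisfying Assumptions 1-3. A feature of the true structure is *identified* if it is shared by every structure which generates the same distribution of the data.

### 4.1. Peer effects and group sizes

Call a size $m\in\mathcal N$ *normal* if, for every $t\in\mathcal X$, the difference $y_1-y_2$ is normally distributed under $f_m(\cdot\,|\,t,\dots,t)$.

Suppose that, given $N=m$, the errors are i.i.d. and independent of $\mathbf x$. Then $m$ is normal only if the errors are normal. To see this, note that by (2.3) and Scheffé's lemma $y_1-y_2$ is distributed as a multiple of $\epsilon_1-\epsilon_2$ at every such $\mathbf x$. By Cramér's theorem, a sum of independent variables is normal only if each of them is.

We say that *overlap is imposed* if attention is restricted to structures with $\inf_y\rho(y,x)>0$ for every $x$.

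**Proposition 1.** *Let Assumptions 1-3 hold, let $\gamma\beta+\delta\neq0$ and let $\mathcal N$ have at least three elements. Consider either of the following settings.*

1. *$N$ is recorded for each group in the data, and $m>n\geq3$ are any two elements of $\mathcal N$.*
2. *$N$ is not recorded, $\mathcal N$ is bounded, and $m>n$ are its two largest elements.*

*Suppose that **either** neither $m$ nor $n$ is normal **or** overlap is imposed. Then $(\beta,\gamma,\delta)$, the distribution of $N$ and the share of individuals who are missing are identified. The function $\log\rho$ is identified up to a term $\lambda y+b(x)$. If overlap is imposed then $\lambda=0$, and every $f_j(\mathbf y|\mathbf x)$, $j\in\mathcal N$, is identified.*

The conditions on $\gamma\beta+\delta$ and $\mathcal N$ are exactly those which Rose and Yu (2021, Proposition 1) use under ignorable sampling. They and the non-normality condition concern only the true structure. A rival structure may have normal errors, any distribution of sizes, or no peer effects at all. In particular, the upper bound on $\mathcal N$ need not be known.

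The two alternatives serve different purposes. With non-normal errors, $\rho$ may tend to zero in the tails, as it does under logit or probit selection on the outcome. With overlap, any error distribution is allowed. In that case $\rho(y,x)/\rho(y',x)$ is identified, so the data reveal whether individuals are missing at random.

The proof compares two observationally equivalent structures through $\ell=\log(\rho/\tilde\rho)$. Complete groups of size $m$ force $\ell$ to solve a wave equation, whose two speeds are the values of $\pi(m)$ under the two structures. Groups of size $n$ have a different slope, and the same $\ell$ must fit them too. We show that this leaves only $\ell=\lambda y+b(x)$ outside the normal case, even when these groups are mixed with remnants of larger ones. Such a term cannot move any slope, so the remaining sizes can be recovered one at a time.

### 4.2. Normal errors

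The exception in Proposition 1 cannot be removed.

**Proposition 2.** *Fix a distribution of $N$ and two parameter vectors whose slopes satisfy $\tilde\pi(m)>\pi(m)$ for all $m\in\mathcal N$. There exist two structures with these parameters, with normal errors and logit selection, which generate the same distribution of the data even when $N$ is recorded.*

For any $(\beta,\gamma,\delta)$ and any $(\tilde\beta,\tilde\delta)$, the inequality holds once $\tilde\gamma$ is large enough. Thus any two values of the peer effects can be confounded, however many sizes there are. The construction lets the error variance depend on group size.

## 5. Estimation

The symmetry behind Proposition 1 can be written as moment conditions in the observed data. Let $\mathcal S$ be the set of observed members of a group and write $\rho_i=\rho(y_i,x_i)$. For distinct $i,j\in\mathcal S$, let $W_{ij}(m)$ be the coefficient on $z^{m-2}$ in the polynomial

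$$\prod_{k\in\mathcal S\setminus\{i,j\}}\Big(1+\frac{z-1}{\rho_k}\Big).$$

This inverse probability weight is an unbiased estimate of the unobserved indicator $\mathbf 1(N=m)$.

**Proposition 3.** *Let Assumptions 1-2 hold and let $\mathcal N$ be bounded. For every $m\geq2$ and every bounded measurable $\phi$ which changes sign when its first two arguments are swapped,*

$$\mathbb E\Bigg[\sum_{i,j\in\mathcal S,\ i\neq j}\frac{W_{ij}(m)}{\rho_i\rho_j}\,\phi\big(y_i-\pi(m)x_i,\ y_j-\pi(m)x_j,\ x_i,\ x_j\big)\Bigg]=0.\tag{5.1}$$

The only unknowns in (5.1) are $(\beta,\gamma,\delta)$ and $\rho$. Groups with no observed member contribute zero, so their absence does not matter. Given a parametric model for $\rho$, these conditions can be used for GMM. Proposition 1 concerns the whole distribution of the data, so the usual GMM identification conditions must still be checked for any finite set of moments.

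## 6. Conclusion

Variation in group size identifies peer effects even when individuals select out of the data on their outcomes and leave no record of having done so. It also identifies the share who left. Under our assumptions, failure requires normal outcome differences and a model which allows the probability of being observed to approach zero.

There are three limitations. Selection may depend on the group only through the individual's own outcome and characteristic. Discrete outcomes and sharp truncation are excluded. Finally, we establish identification but no rate of convergence, and precision may be poor when large groups are rarely observed in full.

## References

Boucher, V. and A. Houndetoungan (2025), "Estimating peer effects using partial network data," arXiv:2509.08145.

Bramoullé, Y., H. Djebbari and B. Fortin (2009), "Identification of peer effects through social networks," *Journal of Econometrics* 150, 41-55.

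Davezies, L., X. D'Haultfœuille and D. Fougère (2009), "Identification of peer effects using group size variation," *Econometrics Journal* 12, 397-413.

D'Haultfœuille, X. (2010), "A new instrumental method for dealing with endogenous selection," *Journal of Econometrics* 154, 1-15.

Heckman, J. (1979), "Sample selection bias as a specification error," *Econometrica* 47, 153-161.

Holland, P. and Y. Wang (1987), "Dependence function for continuous bivariate densities," *Communications in Statistics: Theory and Methods* 16, 863-876.

Honoré, B. (1992), "Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects," *Econometrica* 60, 533-565.

Honoré, B. and L. Hu (2020), "Selection without exclusion," *Econometrica* 88, 1007-1029.

Kagan, A., Y. Linnik and C. R. Rao (1973), *Characterization Problems in Mathematical Statistics*, Wiley.

Kyriazidou, E. (1997), "Estimation of a panel data sample selection model," *Econometrica* 65, 1335-1364.

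Lee, L.-F. (2007), "Identification and estimation of econometric models with group interactions, contextual factors and fixed effects," *Journal of Econometrics* 140, 333-374.

Lewbel, A., X. Qu and X. Tang (2025), "Estimating social network models with link misclassification," arXiv:2509.07343.

Li, Y., W. Miao, I. Shpitser and E. Tchetgen Tchetgen (2023), "A self-censoring model for multivariate nonignorable nonmonotone missing data," *Biometrics* 79; arXiv:2207.08535.

Rose, C. and L. Yu (2021), "Peer effects with miss-specified peer groups," arXiv:2104.10365.

Zhang, K., J. Zhang, B. Huang, B. Schölkopf and C. Glymour (2016), "On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection," *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.

## Appendix

### Notation

Tildes refer to a rival structure which generates the same data as the true one. Until the end of the proof of Proposition 1 we maintain $\gamma\beta+\delta\neq0$, so $\pi$ is injective.

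Write $w_i=(y_i,x_i)$. Let $\mu_j(w_1,\dots,w_j)$ be $j!\,\mathbb P[N=j]$ times the joint density of a group of size $j$, with $\mu_j=0$ for $j\notin\mathcal N$. Define

$$\ell=\log(\rho/\tilde\rho),\qquad\Lambda=\sum_i\ell(w_i).$$

Sums over $i$ run over all the arguments of the function under discussion.

**Symmetry.** Call $F(\mathbf y,\mathbf x)$ *$p$-symmetric* if $F(\mathbf u+p\mathbf x,\mathbf x)$ is invariant under permutations of $\mathbf u$ and, separately, under permutations of $\mathbf x$. By (2.3) and random labelling, $\mu_j$ is $\pi(j)$-symmetric. We use the following fact repeatedly.

**(S)** *Let $F$ be continuous, $p$-symmetric and $p'$-symmetric, with $p\neq p'$. Suppose that, for each $\mathbf x$, it is integrable along almost every line in the direction $(1,-1,0,\dots,0)$ of $\mathbf y$. Then $F=0$.*

Indeed, along such a line $F$ is even in $y_1-y_2$ about both $p(x_1-x_2)$ and $p'(x_1-x_2)$. If $x_1\neq x_2$ it is therefore periodic, and an integrable periodic function is zero. Continuity does the rest.

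**The diagonal.** Consider functions of at least three individuals. The *diagonal* is the set where $\mathbf x=(t,\dots,t)$ for some $t\in\mathcal X$. Let $\omega=e^{2\pi\mathrm i/3}$ and

$$\partial=\sum_{j=1}^3\omega^j\frac{\partial}{\partial y_j},\qquad D=\sum_{j=1}^3\omega^j\frac{\partial}{\partial x_j},\qquad E_p=D+p\,\partial.$$

For real $c_1,c_2,c_3$, each of $\sum\omega^jc_j$ and $\sum\omega^{2j}c_j$ vanishes if and only if $c_1=c_2=c_3$.

Say that a smooth $F$ *has slope $p$* if $E_pF=E_p^2F=0$ on the diagonal. This property is preserved by sums, products and composition with smooth functions. Since $\partial$ is tangent to the diagonal, it is equivalent to

$$DF=-p\,\partial F,\qquad \partial DF=-p\,\partial^2F,\qquad D^2F=p^2\partial^2F\quad\text{on the diagonal}.\tag{A.1}$$

Every smooth $p$-symmetric function has slope $p$. This is because a cyclic permutation of $(x_1,x_2,x_3)$ leaves $F(\mathbf u+p\mathbf x,\mathbf x)$ unchanged, fixes the diagonal, and multiplies each of $D$ and $D^2$ by a non-trivial cube root of unity.

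**Slices.** A *slice* is a plane in the diagonal on which $t$, $y_1+y_2+y_3$ and $y_4,y_5,\dots$ are fixed. On a slice use the coordinate $z=\frac13\sum_{j\leq3}\omega^{-j}y_j$. Then $\partial=\partial/\partial z$, its conjugate is $\bar\partial=\partial/\partial\bar z$, and $6|z|^2=\sum_{j\leq3}(y_j-\bar y)^2$, where $\bar y=(y_1+y_2+y_3)/3$.

By Fubini's theorem, for each $t$ the functions $\mu_j$ and $\tilde\mu_j$ are integrable on almost every slice. If there is a constant $K$ such that, for each $t$, $\mu_j$ is proportional to $e^{-K|z|^2}$ on almost every slice, then $j$ is normal.

### Preliminary lemmas

The first lemma gives the restriction implied by a single size. Let $L_p=\partial/\partial x+p\,\partial/\partial y$, acting on $\ell$.

**Lemma 1.** *Let $F>0$ have slope $p$ and let $e^\Lambda F$ have slope $\tilde p$. Then $L_pL_{\tilde p}\ell$ does not depend on $y$, and on the diagonal*

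$$(p-\tilde p)\,\partial\log F=\sum_{j=1}^3\omega^j(L_{\tilde p}\ell)(y_j,t).\tag{A.2}$$

*Consequently there are smooth functions $a,\tilde a,b$ such that $\ell=a(y-px)+b(x)$ if $\tilde p=p$, and $\ell=a(y-px)-\tilde a(y-\tilde px)+b(x)$ if $\tilde p\neq p$.*

**Proof.** Apply $E_{\tilde p}$ to $\Lambda=\log(e^\Lambda F)-\log F$ to obtain (A.2). By (A.1), $E_pE_{\tilde p}$ annihilates both logarithms on the diagonal. Hence $\sum_j\omega^{2j}(L_pL_{\tilde p}\ell)(y_j,t)=0$ for all $y_1,y_2,y_3$, so $L_pL_{\tilde p}\ell$ is free of $y$.

If $\tilde p=p$, (A.2) shows that $L_p\ell$ is a function $b'(x)$, so $L_p(\ell-b)=0$. If $\tilde p\neq p$, write $L_pL_{\tilde p}\ell=b''(x)$. Then $\ell-b$ solves the wave equation $L_pL_{\tilde p}(\ell-b)=0$ on the convex set $\mathbb R\times\mathcal X$. In each case the general solution has the stated form. ∎

The next two lemmas add a second size. The term $R$ will represent remnants of larger groups.

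**Lemma 2.** *Let $n\in\mathcal N$, $n\geq3$, $F=\mu_n$ and $q=\pi(n)$. Suppose that $\ell=a(y-px)+b(x)$ with $p\neq q$. Suppose also that $\tilde F=e^\Lambda(F+R)$, where $\tilde F$ is smooth and $\tilde q$-symmetric and $R$ is $p$-symmetric. Then either $a''=0$ and $\tilde q=q$, or $a''$ is a non-zero constant and $n$ is normal.*

**Proof.** Let $k=p-q\neq0$ and $\tilde k=p-\tilde q$. Both $\Lambda$ and $R$ have slope $p$. Applying $E_p$ and $E_p^2$ to $\tilde F$ therefore gives, on the diagonal,

$$\tilde k\,\partial\tilde F=ke^\Lambda\partial F,\qquad\tilde k^2\partial^2\tilde F=k^2e^\Lambda\partial^2F.$$

We have $\tilde k\neq0$, since otherwise $F$ would be a positive constant on each slice. Apply $\tilde k\partial$ to the first equation and compare with the second. Separately, apply $\bar\partial$ to the first equation and use that $\bar\partial\partial$ is a real operator. This yields

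$$(k-\tilde k)\,\partial^2F=\tilde k\,\partial\Lambda\,\partial F,\qquad\bar\partial\Lambda\,\partial F\in\mathbb R.\tag{A.3}$$

*Case 1: $\tilde k=k$.* Then $\tilde q=q$ and $\partial\Lambda\,\partial F=0$. Fix $t$ and suppose that $a''(y_1-pt)\neq0$ for all $y_1$ in an open interval $I$. If $\partial F\neq0$ at a point with $y_1\in I$, then $\partial\Lambda=0$ for all nearby $\mathbf y$. This means $a'(y_1-pt)=a'(y_2-pt)$ there, and differentiating in $y_1$ gives a contradiction. So $F$ is a positive constant on the strip $\{y_1\in I\}$ of every slice. The strip has infinite area, which contradicts integrability. Hence $a''=0$.

*Case 2: $\tilde k\neq k$.* Let $\kappa=\tilde k/(k-\tilde k)\neq0$ and $g=e^{-\kappa\Lambda}\bar\partial F$. The conjugate of the first part of (A.3) says that $\bar\partial g=0$, so $g$ is an entire function of $z$ on each slice. Its derivative is

$$\partial g=e^{-\kappa\Lambda}\big(\partial\bar\partial F-\kappa\,\partial\Lambda\,\bar\partial F\big).$$

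This is real by (A.3), and hence constant. Also $g(0)=0$, because $F$ is symmetric in $\mathbf y$ on the diagonal. Thus on each slice

$$\bar\partial F=Cz\,e^{\kappa\Lambda}\tag{A.4}$$

for a real constant $C$, which is non-zero if $F$ is integrable on the slice.

On such a slice the gradient of $F$ is radial, so $F$ is a function of $|z|$. By (A.4), so is $\Lambda$. The cubic term in the Taylor expansion of $\Lambda$ at $z=0$ is $\frac16a'''(\bar y-pt)\sum_{j\le 3}(y_j-\bar y)^3$, which is odd and must therefore vanish. This holds for almost every $\bar y$, so $a''$ is constant and $\Lambda=3a''|z|^2+\text{const}$ on every slice.

Now integrate (A.4). A positive integrable solution requires $\kappa a''<0$ and $F\propto e^{3\kappa a''|z|^2}$. Hence $a''\neq0$ and $n$ is normal. ∎

**Lemma 3.** *Let $m,n\geq3$ be distinct elements of $\mathcal N$, and put $p=\pi(m)$, $\tilde p=\tilde\pi(m)$, $q=\pi(n)$ and $F=\mu_n$. Suppose that*

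$$\tilde\mu_m=e^\Lambda\mu_m,\qquad\tilde F=e^\Lambda(F+R),$$

*where $\tilde F\geq0$ is smooth and $\tilde q$-symmetric, $R$ is $p$-symmetric and $e^\Lambda R$ is $\tilde p$-symmetric. Suppose also that*

*(H) neither $m$ nor $n$ is normal, or $\ell(\cdot,x)$ is bounded for every $x$.*

*Then $\tilde p=p$, $\tilde q=q$ and $\ell=\lambda y+b(x)$ for some constant $\lambda$ and function $b$.*

**Proof.** If $\tilde p=p$, apply Lemma 1 to $\mu_m$ and then Lemma 2, whose second alternative violates (H). It remains to rule out $\tilde p\neq p$, which we now suppose.

*Step 1: Groups of size $m$.* By Lemma 1, $\Lambda=A-\tilde A+B$, where

$$A=\sum_ia(y_i-px_i),\qquad\tilde A=\sum_i\tilde a(y_i-\tilde px_i),\qquad B=\sum_ib(x_i).$$

Equation (A.2) gives $\partial\log\mu_m=-\partial A$. So on each slice $\mu_m\propto e^{-A}$ and $\tilde\mu_m\propto e^{-\tilde A}$. Hence $e^{-A}$ and $e^{-\tilde A}$ are integrable on almost every slice. This property depends only on $t$ and $y_1+y_2+y_3$, so it also holds with $n$ individuals.

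Suppose that $a'''$ is constant. It must be zero, since otherwise $e^{-A}$ diverges along an open cone in every slice. Integrability then gives $a''>0$, and $m$ is normal. Moreover $\ell(\cdot,x)$ cannot be bounded for two values $x\neq x'$. If it were, then

$$a\big(v+(\tilde p-p)x\big)-a\big(v+(\tilde p-p)x'\big)$$

would be bounded in $v$, whereas it is affine and not constant. So (H) implies that **$a'''$ is not constant**. The same argument shows that if $\tilde a'''$ is constant, then $\tilde a''$ is a positive constant and $\ell(\cdot,x)$ is unbounded for some $x$.

*Step 2: The remnant term.* Define

$$G=e^AF,\qquad\tilde G=e^{\tilde A-B}\tilde F,\qquad\Psi=\tilde G-G=e^AR=e^{\tilde A-B}(e^\Lambda R).$$

The last two expressions show that $\Psi$ has both slope $p$ and slope $\tilde p$. By (A.1),

$$\partial\Psi=D\Psi=D^2\Psi=0\quad\text{on the diagonal}.\tag{A.5}$$

In particular $\Psi$ is constant on each slice.

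*Step 3: The case in which $\tilde q=\tilde p$, or $\Psi=0$ on the whole diagonal.* In either event $e^\Lambda R$ has slope $\tilde q$. In the first this is assumed, and in the second it follows from (A.5) and the product rule. Hence $e^\Lambda F=\tilde F-e^\Lambda R$ has slope $\tilde q$. By Lemma 1, $L_qL_{\tilde q}\ell$ is free of $y$, that is,

$$(q-p)(\tilde q-p)\,a'''(y-px)=(q-\tilde p)(\tilde q-\tilde p)\,\tilde a'''(y-\tilde px).\tag{A.6}$$

Both sides are annihilated by $L_p$ and by $L_{\tilde p}$, so they are constant. Since $q\neq p$ and $a'''$ is not constant, $\tilde q=p$. Equation (A.2), applied to $F$, now gives

$$\partial\log F=\frac{\tilde p-p}{q-p}\,\partial\tilde A.\tag{A.7}$$

If $q=\tilde p$, then $F\propto e^{\tilde A}$ on slices. But $e^{\tilde A}$ and $e^{-\tilde A}$ cannot both be integrable on a plane. If $q\neq\tilde p$, then (A.6) gives $\tilde a'''=0$. In that case $n$ is normal by (A.7), and $\ell(\cdot,x)$ is unbounded for some $x$ by Step 1. This contradicts (H).

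*Step 4: The remaining case forces $a''$ to be exponential.* Now $\tilde q\neq\tilde p$, and $\Psi\neq0$ on an open set of slices. Let $U=(q-p)A$ and $\tilde U=(\tilde q-\tilde p)\tilde A$. The function $G$ is the product of $e^A$, which has slope $p$, and $F$, which has slope $q$. By (A.1) and the product rule, on the diagonal

$$DG=-q\,\partial G+G\,\partial U,\tag{A.8}$$

$$D^2G=q^2\partial^2G-2q\,\partial U\,\partial G+G\big[(\partial U)^2-(p+q)\,\partial^2U\big].\tag{A.9}$$

The same formulas hold with tildes on $G,U,p,q$. By (A.5), $\partial\tilde G=\partial G$, $D\tilde G=DG$ and $D^2\tilde G=D^2G$. Equating the two versions of (A.8) gives the following identity between real differentials on a slice:

$$(q-\tilde q)\,dG=G\,dU-\tilde G\,d\tilde U.\tag{A.10}$$

Its exterior derivative is $dG\wedge(dU-d\tilde U)=0$. Taking the wedge product of (A.10) with $dU-d\tilde U$ then gives $\Psi\,dU\wedge d\tilde U=0$.

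So $dA\wedge d\tilde A=0$ wherever $\Psi\neq0$. Equivalently, the $3\times3$ determinant with rows $\big(1,\ a'(y_j-pt),\ \tilde a'(y_j-\tilde pt)\big)$ vanishes whenever $t$ and $y_1+y_2+y_3$ lie in certain open intervals. Differentiating it in $y_1$ and $y_2$ yields

$$a''(y_1-pt)\,\tilde a''(y_2-\tilde pt)=a''(y_2-pt)\,\tilde a''(y_1-\tilde pt).$$

This holds for all real $y_1,y_2$, because $y_3$ can be chosen freely. By integrability, neither $a''$ nor $\tilde a''$ is identically zero. Hence $a''(\,\cdot+(\tilde p-p)t)$ is a non-zero multiple of $\tilde a''$ for every $t$ in an interval. It follows that all small translates of $a''$ are multiples of $a''$, so $a'''=\theta a''$ for a constant $\theta$. Therefore $a''(v)$ and $\tilde a''(v)$ are both multiples of $e^{\theta v}$. By Step 1, $\theta\neq0$.

*Step 5: The exponential case is impossible.* Fix a slice on which $\Psi\neq0$ and on which $F$, $e^{-A}$ and $e^{-\tilde A}$ are integrable. Let $\sigma=\sum_{j\leq3}e^{\theta y_j}$. Up to additive constants, $A=\eta\sigma$ and $\tilde A=\tilde\eta\sigma$ on the slice, and integrability gives $\eta,\tilde\eta>0$. Put $c=(q-p)\eta\neq0$ and $\tilde c=(\tilde q-\tilde p)\tilde\eta\neq0$. Then (A.10) becomes

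$$(q-\tilde q)\,\partial G=(cG-\tilde c\tilde G)\,\partial\sigma.\tag{A.11}$$

With $\zeta=\sum_j\omega^je^{\theta y_j}$ we have $\partial\sigma=\theta\zeta$ and $\partial^2\sigma=\theta^2\bar\zeta$. The imaginary part of $\zeta^3$ is a non-zero multiple of $\prod_{i<j\leq3}(e^{\theta y_i}-e^{\theta y_j})$. So $(\partial\sigma)^2$ and $\partial^2\sigma$ are linearly independent over $\mathbb R$ on a dense subset of the slice, and we may compare their real coefficients in the two versions of (A.9).

Suppose first that $G$ is constant on the slice. Then (A.11) gives $cG=\tilde c\tilde G$, and the coefficients on $(\partial\sigma)^2$ give $c^2G=\tilde c^2\tilde G$. As $cG\neq0$, we get $c=\tilde c$ and then $G=\tilde G$. This contradicts $\Psi\neq0$.

So $G$ is not constant. This forces $q\neq\tilde q$, since otherwise (A.11) would give $(c-\tilde c)G=\tilde c\Psi$, a non-zero constant. Write $h=(cG-\tilde c\tilde G)/(q-\tilde q)$. Then $\partial G=h\,\partial\sigma$, and $\partial^2G$ equals $h\,\partial^2\sigma$ plus a real multiple of $(\partial\sigma)^2$. The coefficients on $\partial^2\sigma$ give

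$$0=(q^2-\tilde q^2)h-(p+q)cG+(\tilde p+\tilde q)\tilde c\tilde G=(\tilde q-p)\,cG+(\tilde p-q)\,\tilde c\,(G+\Psi).$$

Since $G$ is not constant and $\Psi$ is a non-zero constant, $\tilde p=q$ and $\tilde q=p$. Hence $h=\eta G+\tilde\eta\tilde G$, and

$$dF=e^{-A}(dG-G\,dA)=e^{-A}\,\tilde\eta\,\tilde G\,d\sigma.$$

The function $\sigma$ is convex with its minimum at $z=0$, and $\tilde G\geq0$. So $F$ is non-decreasing along every ray from $z=0$. As $F>0$, this contradicts integrability. ∎

Groups of two need a separate argument.

**Lemma 4.** *Let $2\in\mathcal N$ and $\ell=\lambda y+b(x)$. Suppose that $\tilde\mu_2=e^\Lambda(\mu_2+R)$, where $R$ is $p$-symmetric and $p\neq\pi(2)$. Then $\tilde\pi(2)=\pi(2)$.*

**Proof.** Write $\Sigma=y_1+y_2$, $\Delta=y_1-y_2$, $r=x_1-x_2$, $k=\pi(2)-p\neq0$ and $\tilde k=\tilde\pi(2)-p$. Fix $\mathbf x$ with $r\neq0$. Since $\Lambda$ does not depend on $\Delta$, the transforms

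$$\varphi(\xi)=\int e^{\mathrm i\xi(\Delta-\pi(2)r)}\mu_2\,d\Delta,\qquad\tilde\varphi(\xi)=\int e^{\mathrm i\xi(\Delta-\tilde\pi(2)r)}e^{-\Lambda}\tilde\mu_2\,d\Delta$$

exist for almost every $\Sigma$. They are real by symmetry. The transform of $R=e^{-\Lambda}\tilde\mu_2-\mu_2$ about $\Delta=pr$ is real too, so

$$\tilde\varphi(\xi)\sin(\tilde k\xi r)=\varphi(\xi)\sin(k\xi r).\tag{A.12}$$

Dividing by $\xi r$ and letting $\xi\to0$ gives $\tilde k\tilde\varphi(0)=k\varphi(0)\neq0$. Hence $\tilde\mu_2\neq0$, $\tilde k/k>0$, and $e^{-\Lambda}\tilde\mu_2$ is integrable in $\mathbf y$. Integrating (A.12) over $\Sigma$ and normalizing, we obtain

$$\tilde\chi(\xi)\,\frac{\sin(\tilde k\xi r)}{\tilde k}=\chi(\xi)\,\frac{\sin(k\xi r)}{k}.\tag{A.13}$$

Here $\chi$ is the characteristic function of $(\epsilon_1-\epsilon_2)/(1+\beta)$ given $\mathbf x$ and $N=2$. The function $\tilde\chi$ is its counterpart in the rival structure after reweighting by $e^{-\lambda\Sigma}$.

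By (2.2), that weight is a function of $(\alpha,\mathbf x)$ times a function of $\epsilon_1+\epsilon_2$. By the independence in Assumption 1, the first factor cancels on normalizing. So $\chi$ and $\tilde\chi$ are the same for almost every $\mathbf x$, and (A.13) holds for all small $r$ by continuity. Fix $\xi\neq0$ with $\chi(\xi)\neq0$. The coefficients on $r$ and $r^3$ give $\tilde\chi(\xi)=\chi(\xi)$ and $\tilde k^2=k^2$. Since $\tilde k/k>0$, we have $\tilde k=k$. ∎

### Proof of Proposition 1

Let $\nu_j=\mu_j\prod_i\rho(w_i)$. Define the operator $T$, which integrates out one missing individual, by

$$(T\nu)(w_1,\dots,w_{j-1})=\int\Big(\frac1{\rho(w)}-1\Big)\nu(w_1,\dots,w_{j-1},w)\,dw.$$

Then $j!$ times the sub-probability density of groups with exactly $j$ observed members is

$$J_j=\sum_{k\geq0}\frac{T^k\nu_{j+k}}{k!},\tag{A.14}$$

where the $k$th term comes from groups of size $j+k$. The data determine $(J_j)_{j\geq1}$ up to one common factor. We multiply every $\tilde\mu_j$ by the same positive constant so that $\tilde J_j=J_j$ almost everywhere for all $j\geq1$.

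Note that $\tilde\nu_j=\nu_j$ is equivalent to $\tilde\mu_j=e^\Lambda\mu_j$. Note also that (H) holds under either alternative in the proposition. We show, in each setting, that $\ell=\lambda y+b(x)$ and

$$\tilde\nu_j=\nu_j\ \text{ and }\ \tilde T\nu_j=T\nu_j\ \text{ for all }j\geq2,\qquad\tilde\pi=\pi\ \text{ on }\mathcal N.\tag{A.15}$$

**Known sizes.** Each term of (A.14) is observed separately, which gives the first two equalities in (A.15). Lemma 3, with $\tilde F=\tilde\mu_n$ and $R=0$, gives $\ell=\lambda y+b(x)$. Then $e^\Lambda$ is $p$-symmetric for every $p$. So for $j\in\mathcal N$, the positive function $\tilde\mu_j=e^\Lambda\mu_j$ is both $\pi(j)$-symmetric and $\tilde\pi(j)$-symmetric. By (S), $\tilde\pi(j)=\pi(j)$.

**Unknown sizes.** Here $m$ is the largest size, and $n\geq3$ because $\mathcal N$ has at least three elements. Since $J_j=0$ for $j>m$, we have $\tilde\nu_j=0$ for $j>m$, and hence $\tilde\nu_m=\nu_m$.

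*Step 1: $\tilde\pi$ is injective.* Otherwise it equals a constant $\tilde p$. Every $\tilde\mu_j$ is then $\tilde p$-symmetric, and so is $J_n/\prod_i\tilde\rho(w_i)$. Computing this function under the true structure gives

$$\frac{J_n}{\prod_{i\leq n}\tilde\rho(w_i)}=e^\Lambda\mu_n+\frac1{(m-n)!}\int\tilde\mu_m\prod_{i>n}e^{-\ell(w_i)}\big(1-\rho(w_i)\big)\,dw_{n+1}\cdots dw_m.$$

The last term is $\tilde p$-symmetric, so $e^\Lambda\mu_n$ is too. Lemma 3, with $\tilde F=e^\Lambda\mu_n$, $R=0$ and $\tilde q=\tilde p$, gives $\pi(m)=\tilde p=\pi(n)$. This is a contradiction.

*Step 2: Removing larger groups.* We claim that if $j\geq1$ and $\tilde\nu_i=\nu_i$ for all $i>j$, then almost everywhere

$$\nu_j+T\nu_{j+1}=\tilde\nu_j+\tilde T\nu_{j+1}.\tag{A.16}$$

This is trivial for $j>m$, and we proceed by downward induction. The claim at larger indices gives $\tilde T\nu_i=T\nu_i$ for all $i\geq j+2$. By Tonelli's theorem, $T$ and $\tilde T$ commute on non-negative functions which are invariant to relabelling individuals. Hence $\tilde T^k\nu_i=T^k\nu_i$ for those $i$. The terms with $k\geq2$ in (A.14) are finite almost everywhere and therefore cancel from $J_j=\tilde J_j$, leaving (A.16).

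Dividing (A.16) by $\prod_{i\leq j}\rho(w_i)$ gives $\tilde\mu_j=e^\Lambda(\mu_j+R_j)$, where

$$R_j=\int\big(1-e^{\ell(w)}\big)\mu_{j+1}(\cdot,w)\,dw,\qquad e^\Lambda R_j=\int\big(e^{-\ell(w)}-1\big)\tilde\mu_{j+1}(\cdot,w)\,dw.$$

We use the smooth version $R_j=e^{-\Lambda}\tilde\mu_j-\mu_j$. The integrals show that $R_j$ is $\pi(j+1)$-symmetric, that $e^\Lambda R_j$ is $\tilde\pi(j+1)$-symmetric, and that $R_j=0$ unless $j+1\in\mathcal N$.

*Step 3: Descending through the sizes.* We show that $R_j=0$, and hence $\tilde\nu_j=\nu_j$, for $j=m-1,\dots,2$ in turn.

If $j\notin\mathcal N$, then $\tilde\mu_j=e^\Lambda R_j$ is both $\tilde\pi(j)$-symmetric and $\tilde\pi(j+1)$-symmetric. It vanishes by Step 1 and (S).

The first element of $\mathcal N$ reached is $j=n$. Either $n+1=m$ or $R_n=0$, so Lemma 3 applies with $\tilde F=\tilde\mu_n$ and $R=R_n$. It gives $\tilde\pi(m)=\pi(m)$, $\tilde\pi(n)=\pi(n)$ and $\ell=\lambda y+b(x)$.

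At each later $j\in\mathcal N$, take $p=\pi(j+1)$. If $j\geq3$, Lemma 2 with $a(v)=\lambda v$ gives $\tilde\pi(j)=\pi(j)$. If $j=2$, Lemma 4 gives the same conclusion.

Thus at every $j\in\mathcal N$ with $j\leq n$, the function $R_j=e^{-\Lambda}\tilde\mu_j-\mu_j$ is $\pi(j)$-symmetric as well as $\pi(j+1)$-symmetric. It meets the integrability condition in (S), because $\Lambda$ is constant along the lines concerned. So $R_j=0$, and the descent continues.

Finally $\nu_1=\tilde\nu_1=0$. Equation (A.16) now gives $\tilde T\nu_j=T\nu_j$ for all $j\geq2$, which completes (A.15).

**Conclusion in both settings.** After clearing denominators, $\pi(j)=\tilde\pi(j)$ is a polynomial equation in $j$ of degree at most two. It has three roots, so $\pi$ and $\tilde\pi$ are the same rational function. Its limit is $\gamma$, its pole is $1-\beta$ and its residue is $-(\gamma\beta+\delta)\neq0$. Hence $(\beta,\gamma,\delta)$ is identified.

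Next, (A.15) implies $\int\nu_j(\cdot,w)\rho(w)^{-1}dw=\int\nu_j(\cdot,w)\tilde\rho(w)^{-1}dw$. In $\int\mu_j=\int\nu_j/\prod_i\rho(w_i)$ we may therefore replace $\rho$ by $\tilde\rho$ one factor at a time, which gives $\int\mu_j=\int\tilde\mu_j$. The two size distributions are proportional, hence equal, and the rescaling constant is one. The expected number of observed members, $\sum_{j\geq1}\int J_j/(j-1)!$, is then the same in both structures, and so is the share missing.

If overlap is imposed, $\ell(\cdot,x)$ is bounded, so $\lambda=0$. Then $\tilde\mu_j/\mu_j$ depends only on $\mathbf x$, and $\tilde f_j=f_j$. ∎

### Proof of Proposition 2

Let $\mathcal X=(1,2)$ and $v_m=\tilde\pi(m)-\pi(m)>0$. By the intermediate value theorem, there is $a_m$ such that

$$g_m(x)=\exp\big\{a_mx+(\pi(m)+v_m/2)x^2\big\}$$

integrates to one on $\mathcal X$. Given $N=m$, let the pairs $(y_i,x_i)$ be i.i.d. as follows.

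- In the first structure, $x_i$ is uniform, $y_i|x_i$ is normal with mean $a_m+\pi(m)x_i$ and variance $v_m$, and $\rho=e^{xy}/(1+e^{xy})$.
- In the second, $x_i$ has density $g_m$, $y_i|x_i$ is normal with mean $a_m+\tilde\pi(m)x_i$ and variance $v_m$, and $\tilde\rho=1/(1+e^{xy})$.

Completing the square shows that the second density of $(y_i,x_i)$ is $e^{xy}$ times the first. So density times selection probability is the same in both structures. Since members are independent, the data have the same distribution given $N$.

It remains to verify (2.1). In the first structure let $e_i=y_i-a_m-\pi(m)x_i$ and set

$$\epsilon_i=e_i-\frac{\beta}{m-1}\sum_{j\neq i}e_j,\qquad\alpha=(1-\beta)a_m-\frac{\beta\pi(m)+\delta}{m-1}\sum_jx_j.$$

Then (2.1) holds by the definition of $\pi(m)$. The errors are normal, exchangeable and independent of $(\alpha,\mathbf x)$ given $N$. The second structure is treated in the same way, and Assumption 3 is immediate. ∎

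### Proof of Proposition 3

Condition on $(N,\alpha,\mathbf x,\mathbf y)$ and fix two members $i\neq j$. By Assumption 2, the polynomial

$$\frac{s_is_j}{\rho_i\rho_j}\prod_{k\neq i,j}\Big(1+\frac{(z-1)s_k}{\rho_k}\Big)$$

has conditional mean $z^{N-2}$. The sum of the absolute values of its coefficients has conditional mean at most $3^{N-2}$, so the expectation in (5.1) exists. Extracting the coefficient on $z^{m-2}$ shows that it equals

$$\mathbb E\Big[\mathbf 1(N=m)\sum_{i\neq j}\phi\big(y_i-\pi(m)x_i,\ y_j-\pi(m)x_j,\ x_i,\ x_j\big)\Big],$$

where the sum now runs over the whole group. By (2.3) the residuals are exchangeable given $\mathbf x$ and $N=m$. Since $\phi$ is antisymmetric in them, every term has mean zero. ∎
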